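# THE COMPLEXITY OF SPARSE SOLUTION PATHS: LOWER BOUND AND EXACT EXPONENT

Claude

*Autonomous unpublished manuscript*

Pathwise coordinate optimization provably computes the Lasso and MCP estimators on a grid whose size is logarithmic in the signal-to-noise ratio $\Lambda$. We determine how far this guarantee can be extended from the grid to the whole solution path. Under the same sparse eigenvalue assumption, with restricted condition number at most $\bar\kappa>1$, the worst-case number of grid points needed to reproduce the path within the oracle error grows as a power of $\Lambda$. The exponent is exactly
$$\beta(\bar\kappa)=\Big(1+\frac2\pi\arctan\frac1{\sqrt{\bar\kappa}}\Big)^{-1}.$$
The same exponent governs the number of breakpoints under Gaussian noise. It increases from $2/3$ for nearly orthogonal designs to $1$ for ill conditioned ones. The lower bound comes from a design built from fractional differences. The matching upper bound rests on the sharp constant in a truncation inequality for fractional Sobolev spaces.

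## 1. Introduction

In high dimensional regression the regularization parameter is rarely known in advance, so one computes a path of estimators. Consider the model $y=X\theta^*+\varepsilon$, where $X\in\mathbb R^{n\times d}$ has columns of norm $\sqrt n$, $\|\theta^*\|_0\le s^*$, and $\varepsilon\sim N(0,\sigma^2I_n)$. The path consists of sparse local optima of
$$\mathcal F_\lambda(\theta)=\frac1{2n}\|y-X\theta\|_2^2+\sum_{j=1}^d r_\lambda(\theta_j),\qquad r_\lambda(t)=\int_0^{|t|}\Big(\lambda-\frac x\gamma\Big)_+dx.$$
Here $r_\lambda$ is the MCP regularizer (Zhang, 2010) with $\gamma\in(1,\infty]$, and $\gamma=\infty$ gives the Lasso.

Zhao, Liu and Zhang (2018), henceforth ZLZ, analyze a pathwise coordinate optimization algorithm called PICASSO. It visits the values $\lambda_K=\eta^K\lambda_0$ for $K\le N$, where $\lambda_0=\|X^\top y/n\|_\infty$ and $\eta\in[0.96,1)$. They prove linear convergence to the unique sparse local optimum at every stage. For fixed $\eta$, the number of stages is $O(\log\Lambda)$, where $\Lambda$ is essentially $\lambda_0\sqrt n/\sigma$.

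This theory describes the grid points. The objective is strongly convex on sparse vectors, so one might hope that a slightly finer grid also describes the path between them. We show that it does not, and we find the exact exponent of the required refinement.

Let $\mathcal N$ be the number of affine pieces needed to follow the path within the oracle error $\sigma\sqrt{s^*/n}$. Let $\mathcal B$ be the number of its breakpoints. For problems satisfying the assumptions of ZLZ with restricted condition number at most $\bar\kappa$, we prove the following.

(I) If $\beta<\beta(\bar\kappa)$, some problems have $\mathcal N\ge\Lambda^\beta$ and $\mathcal B\ge s^*\Lambda^\beta$ with high probability. A sparsity of order $\log\Lambda$ suffices.

(II) If $\beta>\beta(\bar\kappa)$, every problem has $\mathcal N\lesssim\sqrt{s^*}\Lambda^\beta$ on an event of high probability. On that event, the expectation of $\mathcal B$ is at most of order $(s^*)^{3/2}\Lambda^\beta$.

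For example, $\beta(3)=3/4$. If $\sigma$ and $\lambda_0$ are of constant order, a design with condition number $3$ can require about $n^{3/8}$ grid points. No such design requires more, up to $n^{o(1)}$ and a factor polynomial in $s^*$.

Section 2 defines the path and its complexity. Section 3 states the results, Section 4 relates them to earlier work, and Section 5 proves them. The lemmas are proved in the appendices.

**Notations:** We write $u_\pm=\max\{\pm u,0\}$, entrywise for vectors, and $\mathbf 1$ for a vector of ones. The spectral norm of a matrix is $\|\cdot\|_2$, and $\mathcal S$ is the support of $\theta^*$. We set
$$G=\frac{X^\top X}n,\quad b=\frac{X^\top y}n,\quad w=\frac{X^\top\varepsilon}n,\quad\sigma_n=\frac\sigma{\sqrt n},\quad\alpha=\frac1\gamma,\quad M=G-\alpha I.$$
We assume $d\ge3$ and $1\le s^*\le d$. The constants $C$ and $c$ may change between occurrences, and never depend on $(n,d,s^*,\sigma,\Lambda)$.

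## 2. The Sparse Solution Path

### 2.1. Optimality Condition and Assumptions

The function $\psi_\lambda(t)=r_\lambda(t)+\alpha t^2/2$ is convex, and the KKT condition for $\mathcal F_\lambda$ reads
$$M\theta+\zeta=b,\qquad\zeta_j\in\partial\psi_\lambda(\theta_j)\ \text{ for all }j.\tag{2.1}$$
Here $\partial\psi_\lambda(0)=[-\lambda,\lambda]$, and $\psi_\lambda'(t)=\operatorname{sign}(t)\max\{\lambda,\alpha|t|\}$ for $t\ne0$. Each pair $(\theta_j,\zeta_j)$ therefore lies on a polygonal line. Its *corners* are $\pm(0,\lambda)$ and, when $\gamma<\infty$, $\pm(\gamma\lambda,\lambda)$.

Let $\rho_+(s)$ and $\rho_-(s)$ be the largest and smallest values of $v^\top Gv$ over $s$-sparse unit vectors. Our first assumption is Assumption 3.5 of ZLZ.

**Assumption 2.1.** For some integer $\tilde s$, the numbers $\rho_\pm=\rho_\pm(s^*+2\tilde s)$ satisfy $\rho_->\alpha$ and $\tilde s\ge(484\kappa^2+100\kappa)s^*$, where $\kappa=\rho_+/(\rho_--\alpha)$.

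Put $m_\pm=\rho_\pm-\alpha$. We call $\kappa_0=m_+/m_-$ the *restricted condition number*. It satisfies $\kappa_0\le\kappa$, with equality for the Lasso. Column normalization gives $m_-\le1-\alpha\le m_+$.

**Assumption 2.2.** We have $\|G\theta^*\|_\infty\le\Lambda\sigma_n$ with $\Lambda\ge2$, and $\lambda_N=C_0\sigma_n\sqrt{\log d}$ for a constant $C_0\ge8$.

The event $\mathcal E_0=\{\|w\|_\infty\le\lambda_N/4\}$ is the noise condition in Assumption 3.1 of ZLZ. By a union bound, $\mathbb P(\mathcal E_0)\ge1-1/d$.

**Lemma 2.3.** Suppose Assumption 2.1 holds and $|U|\le s^*+2\tilde s$. For every $b$ and $\lambda>0$, the system (2.1) restricted to the coordinates in $U$ has a unique solution $\theta^U(\lambda,b)$. It is piecewise affine in $\lambda$ with finitely many pieces, and at each breakpoint some coordinate is at a corner. Moreover,
$$m_-\|\theta^U(\lambda,b)-\theta^U(\lambda',b')\|_2\le\|b_U-b'_U\|_2+\sqrt{|U|}\,|\lambda-\lambda'|.\tag{2.2}$$

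**Lemma 2.4.** Suppose Assumption 2.1 and $\mathcal E_0$ hold, and let $\lambda\ge\lambda_N$. Then (2.1) has exactly one solution $\bar\theta^\lambda$ with at most $\tilde s$ nonzero entries outside $\mathcal S$. Let $g^\lambda=M(\bar\theta^\lambda-\theta^*)$. Every $j\notin\mathcal S$ with $\bar\theta^\lambda_j\neq0$ has $|g^\lambda_j|\ge3\lambda/4$. At most $25\kappa_0^2s^*$ indices $j\notin\mathcal S$ have $|g_j^\lambda|\ge\lambda/4$.

Lemma 2.4 is a version of results in ZLZ, and $\bar\theta^\lambda$ is the point to which PICASSO converges.

### 2.2. Two Measures of Complexity

**Definition 2.5.** The *grid complexity* $\mathcal N$ is the least number of intervals in a partition of $[\lambda_N,\infty)$ for which some curve $\tilde\theta$, affine on each interval, satisfies
$$\sup_{\lambda\ge\lambda_N}\|\tilde\theta(\lambda)-\bar\theta^\lambda\|_2\le\sigma\sqrt{s^*/n}.$$
The *breakpoint count* $\mathcal B$ is the number of $\lambda>\lambda_N$ at which the path $\bar\theta^\lambda$ is not locally affine.

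The tolerance is the oracle rate in Theorem 3.17 of ZLZ. A method that attains it by constant or linear interpolation needs at least $\mathcal N-1$ grid points, however they are chosen. Exact path following, as in LARS (Efron et al., 2004) or PLUS (Zhang, 2010), needs at least $\mathcal B$ steps.

## 3. Complexity Theory

### 3.1. Lower Bound

**Theorem 3.1.** [Lower Bound] Fix $\gamma\in(1,\infty]$, $\bar\kappa>1$, $C_0\ge8$, and $0<\beta<\beta(\bar\kappa)$. There is a constant $C$ with the following property. Whenever
$$\Lambda\ge C\sqrt{\log d},\qquad s^*\ge C\log\Lambda,\qquad n\ge Cs^*\log d,$$
there exist $X$ and $\theta^*$ satisfying Assumptions 2.1 and 2.2 with $\kappa_0\le\bar\kappa$ such that, with probability at least $1-1/d-e^{-s^*/2}$,
$$\mathcal N\ge\Lambda^\beta\qquad\text{and}\qquad\mathcal B\ge s^*\Lambda^\beta.$$
Both bounds already hold for the part of the path with $\lambda\ge0.96\lambda_0$.

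On these problems, Theorem 3.12 of ZLZ shows that PICASSO, with fixed $\eta$ and fixed KKT tolerance, reaches $\lambda_N$ after $O(s^*\log s^*\log\Lambda)$ active set updates. With $\eta=0.96$, its first stage alone steps over $s^*\Lambda^\beta$ breakpoints. Its logarithmic number of stages thus cannot be retained in a guarantee for the whole path.

**Remark 3.2.** An exactly orthogonal design has $\mathcal B\le2s^*$ on $\mathcal E_0$. Since $\beta(\bar\kappa)>2/3$ for every $\bar\kappa>1$, the exponent jumps at orthogonality.

### 3.2. Upper Bound

**Theorem 3.3.** [Upper Bound] Fix $\gamma\in(1,\infty]$, $\bar\kappa>1$, and $\beta(\bar\kappa)<\beta<1$. Suppose Assumptions 2.1 and 2.2 hold with $\kappa_0\le\bar\kappa$, and put
$$\Psi=\sqrt{s^*}\Big\{\log\Lambda+\big(\Lambda/\sqrt{s^*}\big)^\beta\Big\}.$$
There is a constant $C=C(\gamma,\bar\kappa,\beta)$ such that:

(I) On $\mathcal E_0$, we have $\mathcal N\le C\Psi$.

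(II) If $C_0\ge C$, there is an event $\mathcal E\subseteq\mathcal E_0$ with $\mathbb P(\mathcal E)\ge1-2/d$ and $\mathbb E[\mathcal B\,1_{\mathcal E}]\le Cs^*\Psi$.

Theorem 3.1 permits $s^*\asymp\log\Lambda$. Hence, for both measures, $\beta(\bar\kappa)$ is the infimum of the exponents $\beta$ for which a bound $\operatorname{poly}(s^*)\Lambda^\beta$ can hold.

**Remark 3.4.** The bound in (I) is attained by interpolating the path on a data dependent grid. The proof also gives a grid of the same order, fixed in advance, that attains the tolerance in root mean square.

The formula for $\beta(\bar\kappa)$ comes from a comparison of two angles. With the unitary Fourier transform, let
$$\langle u,v\rangle_{(r)}=\int|\xi|^{2r}\,\hat u(\xi)\overline{\hat v(\xi)}\,d\xi,\qquad\|u\|_{(r)}^2=\langle u,u\rangle_{(r)}.$$
Let $\mathcal C$ be the class of continuous, compactly supported, piecewise smooth functions $u:\mathbb R\to\mathbb R$ for which $\{u\ne0\}$ has finitely many components. These functions belong to $H^r(\mathbb R)$ for every $r<3/2$.

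**Theorem 3.5.** [Truncation Inequality] Let $0<a<1/2$ and $r=1+a$. Every $u\in\mathcal C$ satisfies
$$\langle u_+,u_-\rangle_{(r)}\le\sin(\pi a)\,\|u_+\|_{(r)}\|u_-\|_{(r)}.$$

Near the corner $(0,\lambda)$, a coefficient and its KKT slack are the positive and negative parts of one function of $\lambda$. Theorem 3.5 bounds the cosine of their angle from above. Up to affine terms, the slack vector is also $M$ times the coefficient vector, which bounds the cosine from below by $2\sqrt{\bar\kappa}/(1+\bar\kappa)$. The two bounds meet exactly when $1+a=1/\beta(\bar\kappa)$.

The constant $\sin(\pi a)$ is optimal. A smaller one would improve Theorem 3.3 and contradict Theorem 3.1.

## 4. Discussions and Future Work

The closest earlier work is Mairal and Yu (2012). They construct an ill conditioned Lasso problem with $(3^d+1)/2$ segments. They also show that a relative duality gap $\epsilon$ can be maintained with a number of segments proportional to $\epsilon^{-1/2}$. Under strong convexity the gap controls the squared error, so this corresponds to exponent $1$ in our scale, as does the Lipschitz bound (2.2). Theorem 3.3 gives a smaller exponent for every finite condition number, and Theorem 3.1 shows that it is the correct one.

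Li and Singer (2018) bound the number of segments by a polynomial when the design receives a Gaussian perturbation, with a sixth power of the inverse perturbation size. In our setting the design is fixed, and only the response is random. Donoho and Tsaig (2008) prove that the noiseless homotopy stops after $s^*$ steps under mutual incoherence of order $1/s^*$, a restriction that Assumption 2.1 does not impose.

Several ingredients come from elsewhere. Bourdaud and Meyer (1991) and Oswald (1992) prove that $u\mapsto|u|$ is bounded on $H^r$ for $r<3/2$. Musina and Nazarov (2019) prove the identity (5.1) below. We are not aware of an earlier determination of the sharp constant. The angle estimate (B.1) is an instance of the estimates of Kato (1961) for fractional powers. Composing sawtooth functions is a standard device for neural networks (Telgarsky, 2016), as is simulating a feedforward network by a symmetric one with weak feedback (Xie and Seung, 2003). Our adaptive partition follows Birman and Solomjak (1967), and our count of breakpoints is a Kac–Rice argument.

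Three questions remain open: (I) the exact dependence on $s^*$, where the terms of our bounds that are polynomial in $\Lambda$ differ by a factor of at most $(s^*)^{1/6}$; (II) the behavior at the endpoint $\beta=\beta(\bar\kappa)$; (III) the grid complexity for general loss functions.

## 5. Proof of Main Results

### 5.1. Proof of Theorem 3.1

For a positive definite matrix $A$, let $\mathcal P_A(f)$ minimize $\frac12x^\top Ax-f^\top x$ over $x\ge0$. It is characterized by
$$x\ge0,\qquad Ax-f\ge0,\qquad x^\top(Ax-f)=0.$$
The map $\mathcal P_A$ is positively homogeneous and $\|A^{-1}\|_2$-Lipschitz.

We say that a curve $x(\cdot)$ makes $D$ *swings of size* $\Delta$ if, for some unit vector $v$ and some $t_0<\dots<t_D$, the increments $v^\top\{x(t_i)-x(t_{i-1})\}$ alternate in sign and have magnitude at least $\Delta$.

The first lemma produces $k$ bumps of height one from an input of size $k^{1+a}$.

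**Lemma 5.1.** Let $0<a<1/2$ and $k\ge1$. Define $\phi:\mathbb R\to\mathbb R^k$ by
$$\phi_i(p)=\big(1-|1+k(4p-1)-2i|\big)_+.$$
There exist a symmetric matrix $A_0$ of order $4k+2$, a matrix $Q$, and vectors $f_0,f_1$ such that
$$Q\,\mathcal P_{A_0}(f_0+pf_1)=\phi(p)\quad\text{for all }p\in\mathbb R.$$
They satisfy $\|A_0-I\|_2\le\cos\pi a$, $\|Q\|_2\le4$, and $\|f_0\|_2,\|f_1\|_2\le\Phi$. Here $\Phi=C_ak^{1+a}$, and $C_a\ge1$ depends only on $a$.

The next two lemmas compose these blocks and turn the result into a regression problem. In both, we fix $a\in(0,1/2)$, $\delta\in(\cos\pi a,1)$, and $0<\beta'<1/(1+a)$.

**Lemma 5.2.** There exist $C$ and $\delta'<\delta$ such that the following holds for all $0<\Delta<1/C$. There are a symmetric matrix $A$ of order at most $C\log(1/\Delta)$ and vectors $q_0,q_1$, with $\|A-I\|_2\le\delta'$, $\|q_0\|_2\le2$, and $\|q_1\|_2\le1$, such that $\mathcal P_A(q_0+tq_1)$ makes at least $\Delta^{-\beta'}/C$ swings of size $\Delta$ for $t\in[0,1]$.

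**Lemma 5.3.** There exists $C_1$ such that the following holds for all $0<\Delta<1/C_1$. There are a symmetric matrix $G_0$ of order $p\le C_1\log(1/\Delta)$ with unit diagonal and a vector $b_0$, with
$$\|G_0-I\|_2\le(1-\alpha)\delta,\qquad\|b_0-\mathbf 1\|_\infty\le0.01,$$
such that the solution of (2.1) for $(G_0,b_0)$ makes $D\ge\Delta^{-\beta'}/C_1$ swings of size $\Delta$ for $\lambda\in[0.99,1]$.

[Construction] Let $\delta=(\bar\kappa-1)/(\bar\kappa+1)=\cos(2\arctan\bar\kappa^{-1/2})$, and fix $\beta'\in(\beta,\beta(\bar\kappa))$. Any $a$ slightly larger than $\frac2\pi\arctan\bar\kappa^{-1/2}$ meets the requirements above.

By homogeneity we may assume $\sigma_n=2/\Lambda$. Then $\lambda_N\le0.08$ when $C$ is large. Apply Lemma 5.3 with $\Delta=C_2\sigma_n\sqrt{\log\Lambda}$. We have $p\le C_1\log\Lambda$, so a large $C_2$ makes $\Delta/(\sigma_n\sqrt p)$ exceed any prescribed constant.

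Let $K=\lfloor s^*/p\rfloor\ge s^*/(2p)$. Use the first $s^*$ rows of $X$ to realize $K$ mutually orthogonal groups of columns, each with normalized Gram matrix $G_0$. Set $\theta^*=G_0^{-1}b_0$ on each group, and $\theta^*=0$ elsewhere.

Support the remaining columns on the other rows. Choose them with norm $\sqrt n$ and with sparse eigenvalues of order $s^*+2\tilde s$ within $1\pm(1-\alpha)\delta$, where $\tilde s$ is a large constant multiple of $s^*$. A rescaled sign matrix with this property exists for $n\ge Cs^*\log d$ (Baraniuk et al., 2008). Both assumptions now hold, and $\kappa_0\le(1+\delta)/(1-\delta)=\bar\kappa$.

On $\mathcal E_0$, the remaining coordinates of $\bar\theta^\lambda$ vanish, and the path splits into the paths of the $K$ groups. Also $\lambda_0\le1.03$, so $0.96\lambda_0<0.99$.

[Noise] The noise vectors $w_1,\dots,w_K$ of the groups are independent with law $N(0,\sigma_n^2G_0)$. We have $\|G_0\|_2\le2$ and $\mathbb P(\chi^2_m>5m)\le e^{-m}$. So with probability at least $1-e^{-s^*/2}$,
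$$\sum_i\|w_i\|_2^2\le10Kp\,\sigma_n^2.$$
We work on the intersection of this event with $\mathcal E_0$.

[Grid Complexity] By (2.2), any curve admitted in Definition 2.5 stays within $C\sigma_n\sqrt{s^*}$ of the noiseless path. In the direction $(v,\dots,v,0)/\sqrt K$, the noiseless path makes $D$ swings of size $\sqrt K\Delta$. For large $C_2$, this size exceeds three times the distance bound.

The corresponding increments of the approximating curve therefore still alternate in sign. An affine piece can then contain at most two of the $D+1$ points, so $\mathcal N\ge D/2$.

[Breakpoints] At least $K/2$ groups have $\|w_i\|_2^2\le20p\sigma_n^2$. By (2.2), the path of such a group is within $\Delta/3$ of its noiseless version. It thus has at least $D-1$ breakpoints in $(0.99,1)$.

Different groups almost surely have no common breakpoint. Indeed, for fixed $\lambda$, the data vectors in $\mathbb R^p$ that put some coordinate at a corner lie in finitely many hyperplanes, by (2.1). So a fixed $\lambda$ is a breakpoint with probability zero. Each group has finitely many breakpoints, and independence gives the claim.

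Hence $\mathcal B\ge K(D-1)/2$. Since $\beta'>\beta$, the constants and the powers of $\log\Lambda$ are absorbed once $\Lambda$ exceeds a constant. $\square$

### 5.2. Proof of Theorem 3.5

Theorem 1 of Musina and Nazarov (2019), in dimension one, states that for $1<r<3/2$ and $u\in H^r(\mathbb R)$,
$$\langle u_+,u_-\rangle_{(r)}=K_r\iint\frac{u_+(x)\,u_-(x')}{|x-x'|^{1+2r}}\,dx\,dx',\qquad K_r=\frac{\Gamma(2r+1)\sin\pi a}{\pi}.\tag{5.1}$$
We have simplified their constant by the reflection and duplication formulas. Put $H_r=\Gamma(r+1/2)^2/\pi$.

**Lemma 5.4.** If $v\in\mathcal C$ vanishes outside $[x_0,x_1]$, then
$$\|v\|_{(r)}^2\ge H_r\int_{x_0}^{x_1}v(x)^2\big\{(x-x_0)^{-2r}+(x_1-x)^{-2r}\big\}\,dx.$$

Where $u(x)\ne0$, let $d_L(x)$ and $d_R(x)$ be the distances to the nearest zeros of $u$ on the left and on the right. Split $u_+$ over the components of $\{u>0\}$. Applying (5.1) to the difference of two pieces shows that their inner product is nonnegative. The same holds for $u_-$, so Lemma 5.4 gives
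$$\|u_\pm\|_{(r)}^2\ge H_r\int u_\pm^2\,(d_L^{-2r}+d_R^{-2r}).\tag{5.2}$$

Suppose $x<x'$ and $u(x)>0>u(x')$. Then $d_L(x')\le x'-x-d_R(x)$. Integrating over all such $x'$ for fixed $x$ yields
$$\int\frac{d_L(x')^{r-1/2}}{(x'-x)^{1+2r}}\,dx'\le\int_0^\infty\frac{\tau^{r-1/2}\,d\tau}{(\tau+d_R(x))^{1+2r}}=B_r\,d_R(x)^{-r-1/2},$$
where $B_r=\Gamma(r+1/2)^2/\Gamma(2r+1)$. The symmetric bound holds for integration over $x$.

Apply the Cauchy–Schwarz inequality with the weight $\{d_L(x')/d_R(x)\}^{r-1/2}$ and its reciprocal. We get
$$\iint_{x<x'}\frac{u_+(x)u_-(x')}{|x-x'|^{1+2r}}\le B_r\Big(\int u_+^2d_R^{-2r}\Big)^{1/2}\Big(\int u_-^2d_L^{-2r}\Big)^{1/2}.$$
The region $x>x'$ obeys the same bound with $d_L$ and $d_R$ exchanged. Add the two bounds, apply Cauchy–Schwarz again, and use (5.2). The resulting constant is $K_rB_r/H_r=\sin\pi a$. $\square$

### 5.3. Proof of Theorem 3.3

Let $r=1/\beta$ and $a=r-1$. The condition on $\beta$ gives $0<a<1/2$ and
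$$\sin\pi a<\frac{2\sqrt{\bar\kappa}}{1+\bar\kappa}.\tag{5.3}$$
For a function $f$ on an interval $J$, with mean $f_J$, define
$$[f]_J^2=\iint_{J\times J}\frac{\|f(t)-f(t')\|_2^2}{|t-t'|^{1+2a}}\,dt\,dt',$$
and write $[f]=[f]_{[0,1]}$. Expressing the variance as a double integral shows that
$$\int_J\|f-f_J\|_2^2\le|J|^{2a}[f]_J^2.\tag{5.4}$$

**Lemma 5.5.** Let $|U|\le(1+25\kappa_0^2)s^*$, $\bar\lambda>0$, and $\ell=c_1\bar\lambda/\sqrt{s^*}$, where $c_1$ is a sufficiently small constant. Let $\Theta(t)$ be the pair $(\theta,\zeta)$ solving the system restricted to $U$ at $\lambda=\bar\lambda+\ell t$. There is a constant $C_3\ge1$ such that $[\Theta']\le C_3\sqrt{s^*}\,\ell$ for every $b$.

[Localization] Let $\lambda^{(i)}=\lambda_N(1+c_1/\sqrt{s^*})^i$. Consider the cells $I_i=[\lambda^{(i)},\lambda^{(i+1)}]$ with $i\ge0$ and $\lambda^{(i)}<2\Lambda\sigma_n$. On $\mathcal E_0$, the path vanishes beyond these cells. Put $\ell_i=|I_i|$ and $q_i=\lceil(C_3\ell_i/\sigma_n)^\beta\rceil$. Summing a geometric series gives
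$$\sum_iq_i\le C\Psi.\tag{5.5}$$

Apply (2.2) on the union of two supports, which has size $O(s^*)$. For small $c_1$, this gives $\|g^\lambda-g^{\lambda^{(i)}}\|_\infty\le\lambda^{(i)}/4$ on $I_i$. By Lemma 2.4, the path on $I_i$ is therefore supported in
$$\mathcal S\cup\{j:\ |g_j^{\lambda^{(i)}}|\ge\lambda^{(i)}/2\}.\tag{5.6}$$
This set is small enough for Lemma 5.5, and on $I_i$ the path equals the path restricted to it.

[Result (I)] Fix a cell and drop its index. By (5.4), linear interpolation of $\Theta$ on $J\subseteq[0,1]$ has error at most
$$\int_J\|\Theta'-\Theta'_J\|_2\le|J|^{a+1/2}[\Theta']_J.$$
Cut $[0,1]$ at the multiples of $1/q$. Also cut it at the $q$-quantiles of the $t$-marginal of the integrand defining $[\Theta']^2$. This gives at most $2q$ intervals, each with $|J|\le1/q$ and $[\Theta']_J^2\le[\Theta']^2/q$.

The error is then at most $q^{-r}[\Theta']\le\sigma_n\sqrt{s^*}$, and (5.5) proves (I). The equally spaced cuts alone give the same bound in root mean square, since $\sum_J[\Theta']_J^2\le[\Theta']^2$. This proves Remark 3.4.

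[Deterministic Supports] By (2.2), the map $\varepsilon\mapsto g_j^{\lambda^{(i)}}$ is $C/\sqrt n$-Lipschitz on $\mathcal E_0$. Extend it to $\mathbb R^n$ with the same constant, and let $\bar g_{ij}$ be the mean of the extension. Define
$$\mathcal E=\mathcal E_0\cap\big\{|g_j^{\lambda^{(i)}}-\bar g_{ij}|\le\lambda^{(i)}/8\ \text{ for all }i,j\big\}.$$
For large $C_0$, Gaussian concentration and $s^*\le d$ give
$$\mathbb P(\mathcal E_0\setminus\mathcal E)\le2d\sum_{i\ge0}d^{-cC_0^2(1+c_1i/\sqrt{s^*})}\le1/d.$$

Let $U_i=\mathcal S\cup\{j:|\bar g_{ij}|\ge3\lambda^{(i)}/8\}$, which is deterministic. On $\mathcal E$, it contains (5.6), and each $j\in U_i\setminus\mathcal S$ has $|g_j^{\lambda^{(i)}}|\ge\lambda^{(i)}/4$. Since $\mathcal E$ is nonempty, Lemma 2.4 gives $|U_i|\le(1+25\kappa_0^2)s^*$.

[Result (II)] Fix a cell, drop its index, and consider the system restricted to $U$. Its data vector, written $b$ in this step, has law $N((G\theta^*)_U,\sigma_n^2G_{UU})$. Fix $j\in U$ and a corner. Let $\mathcal V(b)$ count the $t\in[0,1]$ at which coordinate $j$ is at that corner. Let $0<h<\sigma_n$.

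* If coordinate $j$ is at $(0,\lambda)$ for the data $b+he_j$, then the same $\theta$ solves the system for $b$, with $\lambda-\zeta_j=h$.
* If it is at $(\gamma\lambda,\lambda)$ for the data $b-hG_{UU}e_j$, then $(\theta+he_j,\zeta+\alpha he_j)$ solves the system for $b$. Its $j$-th coefficient is $\gamma\lambda+h$.

The negative corners are symmetric. In every case there is a deterministic $v\in\{\pm e_j,\pm G_{UU}e_j\}$ such that
$$\mathcal V(b+hv)\le\#\{t:u(t)=h\}.$$
Here $u$ is computed from the path for $b$, and equals $\pm\theta_j$ or $\pm\zeta_j$ plus an affine function.

The ratio of the Gaussian densities at $b+hv$ and $b$ is at most $e^{|\xi|}$, where $\xi=v^\top G_{UU}^{-1}w_U/\sigma_n$ is centered normal with variance at most $1/\rho_-$. Change variables and average over $h$. Since $u$ is piecewise affine, we obtain
$$\mathbb E\,\mathcal V(b)\le\frac1{\sigma_n}\mathbb E\Big[e^{|\xi|}\int_0^1|u'|\,1_{\{0<u<\sigma_n\}}\,dt\Big].$$

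Divide $[0,1]$ into $q$ equal intervals $J$. On each, $|u'|\le\pm u'+2|u'-u'_J|$, where the sign is that of $u'_J$. Moreover $|\int_Ju'1_{\{0<u<\sigma_n\}}|\le\sigma_n$. By (5.4) and $q^{-r}\le\sigma_n/\ell$,
$$\int_0^1|u'|\,1_{\{0<u<\sigma_n\}}\le q\sigma_n+2q^{-a}[u']\le q\sigma_n\big(1+2[\Theta_j']/\ell\big),$$
where $\Theta_j=(\theta_j,\zeta_j)$. Hence
$$\mathbb E\,\mathcal V(b)\le q\,\mathbb E\big(e^{2|\xi|}+1+2[\Theta_j']^2/\ell^2\big).$$

Sum over the coordinates and corners. By Lemma 5.5, the total is at most $Cs^*q$. By Lemma 2.3, on $\mathcal E$ these visits account for all breakpoints other than endpoints of cells. Now (5.5) proves (II). $\square$

## APPENDIX A: LEMMAS FOR THE SPARSE PATH

### A.1. Proof of Lemma 2.3

The restricted objective is $m_-$-strongly convex, so the solution exists and is unique. Let $(\theta,\zeta)$ and $(\theta',\zeta')$ correspond to $(\lambda,b)$ and $(\lambda',b')$. Choose $\zeta''_j\in\partial\psi_\lambda(\theta'_j)$ with $|\zeta_j''-\zeta_j'|\le|\lambda-\lambda'|$. Monotonicity gives $(\theta-\theta')^\top(\zeta-\zeta'')\ge0$. Therefore
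$$m_-\|\theta-\theta'\|_2^2\le(\theta-\theta')^\top(b_U-b'_U+\zeta'-\zeta''),$$
which implies (2.2).

Assign a closed edge of the polygonal line to each coordinate. The solutions $(\lambda,\theta,\zeta)$ compatible with the assignment form a convex set. By uniqueness, this set is the graph of an affine function on an interval. There are finitely many assignments. If no coordinate is at a corner, continuity makes the assignment locally constant. $\square$

### A.2. Proof of Lemma 2.4

Let $\theta$ minimize $\mathcal F_\lambda$ among vectors with at most $\tilde s$ nonzero entries outside $\mathcal S$. Put $V=\mathcal S\cup\operatorname{supp}(\theta)$ and $g=M(\theta-\theta^*)$.

The objective restricted to $V$ has a subgradient at $\theta^*$ that vanishes outside $\mathcal S$ and has entries at most $5\lambda/4$ in magnitude. Strong convexity gives $\|\theta-\theta^*\|_2\le5\lambda\sqrt{s^*}/(4m_-)$. Thus $\|g_W\|_2\le\frac54\kappa_0\lambda\sqrt{s^*}$ whenever $|W|\le\tilde s$. Since $25\kappa_0^2s^*<\tilde s$, at most $25\kappa_0^2s^*$ indices have $|g_j|\ge\lambda/4$.

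For $j\in V\setminus\mathcal S$, the restricted KKT condition gives $|w_j-g_j|=|\zeta_j|\ge\lambda$, so $|g_j|\ge3\lambda/4$. The sparsity constraint is therefore slack, and (2.1) holds in every coordinate. Uniqueness follows from strong convexity on the union of two supports. $\square$

## APPENDIX B: LEMMAS FOR THE LOWER BOUND

### B.1. Proof of Lemma 5.1

Let $m=2k+1$, $\omega=1/2-a$, and $\varrho=\cos\pi\omega=\sin\pi a$. Write $(1-z)^\omega=\sum_j\tau_jz^j$. The coefficients are absolutely summable, and
$$\tau_0+\dots+\tau_j=\prod_{i=1}^j(1-\omega/i)\in\big(0,(j+1)^{-\omega}\big].$$
Let $S$ be the $m\times m$ lower shift matrix, and let $T=(I-S)^\omega=\sum_j\tau_jS^j$. Let $J$ exchange the two halves of $\mathbb R^{2m}$, and put $\mathcal W=\{(T^\top\xi,T\xi):\xi\in\mathbb R^m\}$.

[Angle Estimate] We claim that
$$v^\top Jv\ge\varrho\|v\|_2^2\ \text{ on }\mathcal W,\qquad v^\top Jv\le-\varrho\|v\|_2^2\ \text{ on }\mathcal W^\perp.\tag{B.1}$$
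Extend $\xi$ by zero to $\mathbb Z$, and let $\tilde T$ be convolution with $(\tau_j)$. The sequence $\tilde T\xi$ vanishes to the left of $1$, and $\tilde T^\top\xi$ vanishes to the right of $m$. On $\{1,\dots,m\}$, they equal $T\xi$ and $T^\top\xi$.

The argument of $(1-e^{i\varphi})^{2\omega}$ lies in $[-\pi\omega,\pi\omega]$. Parseval's identity therefore gives
$$\langle T\xi,T^\top\xi\rangle=\langle\tilde T\xi,\tilde T^\top\xi\rangle\ge\varrho\|\tilde T\xi\|_2^2=\varrho\|\tilde T^\top\xi\|_2^2.$$
This proves the first claim.

The $m$-dimensional space $\mathcal W$ is consequently the graph of a linear map $Z$ from the $+1$ eigenspace of $J$ to its $-1$ eigenspace, with $\|Z\|_2^2\le(1-\varrho)/(1+\varrho)$. Its orthogonal complement is the graph of $-Z^\top$, which gives the second claim.

[The Matrix] Let $\Pi$ be the orthogonal projection onto $\mathcal W^\perp$. Put $O=I-2\Pi$ and
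$$A_0=\varrho J+2\Pi.$$
For $v=v_1+v_2$ with $v_1\in\mathcal W$ and $v_2\in\mathcal W^\perp$, (B.1) gives $v^\top JOv=v_1^\top Jv_1-v_2^\top Jv_2\ge\varrho\|v\|_2^2$. Since $J$ and $O$ are orthogonal,
$$\|(A_0-I)v\|_2^2=\|\varrho Jv-Ov\|_2^2\le(1-\varrho^2)\|v\|_2^2.$$
Thus $\|A_0-I\|_2\le\cos\pi a$.

[The Solution] Let $\iota=(1,\dots,m)^\top$, and define
$$x(t)=\big(T^\top(t\mathbf 1-\iota)_+,\ T(\iota-t\mathbf 1)_+\big).$$
Entry $i$ of the first half vanishes for $t\le i$. For $t>i$, its slopes are partial sums of $(\tau_j)$, so it is positive. Likewise, entry $i$ of the second half vanishes for $t\ge i$ and is positive otherwise. Hence $x\ge0$, $Jx\ge0$, and $x^\top Jx=0$.

The vector $x(t)-(0,T(\iota-t\mathbf 1))$ lies in $\mathcal W$. Therefore
$$A_0x(t)-f(t)=\varrho Jx(t),\qquad\text{where }f(t)=2\Pi\big(0,T(\iota-t\mathbf 1)\big).$$
It follows that $x(t)=\mathcal P_{A_0}(f(t))$.

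Substitute $t=1+k(4p-1)$ to write $f=f_0+pf_1$. We have
$$\|T\mathbf 1\|_2^2\le\sum_{i\le m}i^{-2\omega}\le\frac{m^{2a}}{2a},\qquad\|T\iota\|_2=\|(I-S)^{-1}T\mathbf 1\|_2\le m\|T\mathbf 1\|_2.$$
These give the bounds on $f_0$ and $f_1$.

Finally, let $Q$ apply rows $1,3,\dots,2k-1$ of $(I-S^\top)^{2-\omega}$ to the first half. The symbol of this Toeplitz matrix is bounded by $4$, so $\|Q\|_2\le4$. Entry $i$ of $Qx(t)$ is
$$(t-2i+1)_+-2(t-2i)_++(t-2i-1)_+=(1-|t-2i|)_+.\qquad\square$$

### B.2. Proof of Lemma 5.2

Let $k$ be a power of two, and let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. Let $P$ stack $H$ above $-H$, and put $h=k^{-1/2}\mathbf 1\in\mathbb R^{2k}$. At most one entry of $\phi(p)$ is nonzero, so
$$h^\top(P\phi(p))_+=\|(P\phi(p))_+\|_2=\Sigma(p),\qquad\text{where }\Sigma=\sum_i\phi_i\in[0,1].$$
The function $\Sigma$ takes the values $0,1,0,\dots,1,0$ at the points $\frac14+\frac i{4k}$, $i=0,\dots,2k$.

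[The Program] For $\nu\in(0,1/2)$ and $L\ge1$, put $\mu_l=\nu^{2l-2}\Phi^{-l}$. Consider minimizing, over nonnegative vectors $\mathbf x_1,\mathbf z_1,\dots,\mathbf x_L,\mathbf z_L$, the function
$$\sum_{l=1}^L\Big\{\tfrac12\mathbf x_l^\top A_0\mathbf x_l+\tfrac12\|\mathbf z_l\|_2^2-\nu\mathbf z_l^\top PQ\mathbf x_l-\mu_lf_0^\top\mathbf x_l\Big\}-\frac\nu\Phi\sum_{l<L}(h^\top\mathbf z_l)(f_1^\top\mathbf x_{l+1})-t\mu_1f_1^\top\mathbf x_1.$$
Its Hessian $A$ satisfies $\|A-I\|_2\le\delta':=\cos\pi a+8\nu$. We take $\nu$ small enough that $\delta'<\delta$. The minimizer has the form $\mathcal P_A(q_0+tq_1)$, with $\|q_0\|_2\le2$ and $\|q_1\|_2\le1$.

Write the minimizer as $\mathbf x_l=\mu_lx_l$ and $\mathbf z_l=\nu\mu_lz_l$. Set $p_0=t$, $p_l=h^\top z_l$, and $x_{L+1}=0$. Optimality in each block gives
$$x_l=\mathcal P_{A_0}\big(f_0+p_{l-1}f_1+\nu^2Q^\top P^\top z_l\big),\qquad z_l=\big(PQx_l+\nu^2\Phi^{-2}(f_1^\top x_{l+1})h\big)_+.$$

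[Feedback] Let $z^*=\max_l\|z_l\|_2$. The first equation gives $\|x_l\|_2\le C\Phi(1+z^*)$. Lemma 5.1 and the Lipschitz property then give
$$\|z_l-(P\phi(p_{l-1}))_+\|_2\le C\nu^2(1+z^*).$$
Here $C$ depends only on $a$, and in particular not on $k$ or $L$. Fix $\nu$ so that also $C\nu^2\le1/40$. Then $z^*\le1+(1+z^*)/40$, so $z^*\le2$. Since $\|h\|_2=\sqrt2$, we conclude that
$$|p_l-\Sigma(p_{l-1})|<1/4\quad\text{for all }l\ge1\text{ and }t\in[0,1].$$

[Counting] Each $p_l$ is continuous in $t$. When $p_{l-1}$ crosses $[1/4,3/4]$, it passes in order through the points $\frac14+\frac i{4k}$. During that crossing, $p_l$ crosses $[1/4,3/4]$ at least $2k$ times, beginning and ending below it. By induction, $p_L$ crosses at least $(2k)^L$ times.

In the direction $h/\sqrt2$ of the block $\mathbf z_L$, the minimizer therefore makes $(2k)^L$ swings of size $\frac13(\nu^2/\Phi)^L$. Since $\beta'(1+a)<1$, we can fix $k$ with $(\Phi/\nu^2)^{\beta'}\le2k$. Taking the largest $L$ with $\frac13(\nu^2/\Phi)^L\ge\Delta$ completes the proof. $\square$

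### B.3. Proof of Lemma 5.3

Take $A,q_0,q_1$ from Lemma 5.2, and let $m$ be the order of $A$. The curve $x(t)=\mathcal P_A(q_0+tq_1)$ has norm at most $R=3/(1-\delta)$ on $[0,1]$.

[Common Direction] We first replace the direction $q_1$ by $\mathbf 1$. For a constant integer $N_1\ge4$, let
$$B=\frac1{N_1m}\mathbf 1_{N_1m}(\mathbf 1_m-q_1)^\top,\qquad A_1=\begin{pmatrix}A+B^\top B&B^\top\\B&I\end{pmatrix}.$$
Since $\|B\|_2\le2/\sqrt{N_1}$, a large $N_1$ gives $\|A_1-I\|_2\le\delta$. Put
$$x^{(1)}(t)=\big(x(t),\ (R+t)\mathbf 1-Bx(t)\big),\qquad q=\big(q_0+R(\mathbf 1-q_1),\ R\mathbf 1\big).$$
Then $x^{(1)}\ge0$ and $A_1x^{(1)}-q-t\mathbf 1=(Ax-q_0-tq_1,\,0)$. Hence $x^{(1)}(t)=\mathcal P_{A_1}(q+t\mathbf 1)$.

[Unit Diagonal] Let $E=A_1-I$, let $E_0$ be its diagonal part, and set
$$A_2=I+\frac12\begin{pmatrix}E-E_0&E+E_0\\E+E_0&E-E_0\end{pmatrix}.$$
This matrix has unit diagonal. It acts as $I+E$ on vectors $(v,v)$ and as $I-E_0$ on vectors $(v,-v)$, so $\|A_2-I\|_2\le\delta$. Moreover $x^{(2)}=(x^{(1)},x^{(1)})$ equals $\mathcal P_{A_2}((q,q)+t\mathbf 1)$.

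[Regression Problem] For a small constant $c$, define
$$G_0=\alpha I+(1-\alpha)A_2,\quad b_0=\mathbf 1+c\,(q,q),\quad\lambda=1-ct,\quad\theta=\frac{c\,x^{(2)}(t)}{1-\alpha}.$$
Then
$$\zeta:=b_0-(G_0-\alpha I)\theta=\lambda\mathbf 1-c\big\{A_2x^{(2)}-(q,q)-t\mathbf 1\big\}.$$
The entries of $q$, of $x^{(2)}$, and of the vector in braces are bounded in terms of $\delta$ alone. For small $c$ we therefore have $\|b_0-\mathbf 1\|_\infty\le0.01$, $\lambda\in[0.99,1]$, $0\le\theta_j\le\lambda$, and $0\le\zeta_j\le\lambda$. Complementarity gives $\zeta_j=\lambda$ whenever $\theta_j>0$. Thus (2.1) holds.

The swings are multiplied by $c/(1-\alpha)\ge c$, so it suffices to apply Lemma 5.2 with $\Delta/c$. $\square$

## APPENDIX C: LEMMAS FOR THE UPPER BOUND

### C.1. Proof of Lemma 5.4

By scaling, take $[x_0,x_1]=[0,1]$, and put $W(x)=1/\{x(1-x)\}$. We use the fractional Hardy inequality
$$\|f\|_{(a)}^2\ge H_a\int_0^\infty f(x)^2x^{-2a}\,dx,\qquad f\in C_c^\infty(0,\infty),$$
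where $H_a=\Gamma(a+1/2)^2/\pi$. It is Theorem 329 of Hardy, Littlewood and Pólya (1952), applied to the Riemann–Liouville derivative of $f$, whose $L^2$ norm is $\|f\|_{(a)}$. See also Bogdan and Dyda (2011).

The Kelvin transform $f\mapsto|x|^{2a-1}f(1/x)$ preserves $\|\cdot\|_{(a)}$. Indeed, the squared dual norm is a multiple of $\iint g(x)g(x')|x-x'|^{2a-1}$. This is invariant under $g\mapsto|x|^{-1-2a}g(1/x)$, and the two transforms together preserve $\int fg$.

For $f\in C_c^\infty(0,1)$, apply the Hardy inequality on $(1,\infty)$ to the transform of $f$. This gives
$$\|f\|_{(a)}^2\ge H_a\int_0^1f^2W^{2a}.$$
By density, the bound also holds for $f=v'$, and $\|v'\|_{(a)}=\|v\|_{(r)}$.

Let $\vartheta=a+1/2<1$. Expand $\int W^{2a}\{v'-\vartheta(1-2x)Wv\}^2\ge0$ and integrate by parts. The boundary terms vanish, because $v$ is Lipschitz, $v(0)=v(1)=0$, and $2a<1$. We obtain
$$\int v'^2W^{2a}\ge\int v^2W^{2r}\big\{2\vartheta x(1-x)+\vartheta^2(1-2x)^2\big\}.$$
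The expression in braces is at least $\vartheta^2\{x^2+(1-x)^2\}$, and hence at least $\vartheta^2\{x^{2r}+(1-x)^{2r}\}$. Since $\vartheta^2H_a=H_r$, the lemma follows. $\square$

### C.2. Proof of Lemma 5.5

Write $M$ for $M_{UU}$, and let $t$ range over $[-1,2]$. By (2.1) and (2.2), $\|\Theta'\|_2\le C\sqrt{s^*}\ell=Cc_1\bar\lambda$. Distinct corners are at least $\lambda$ apart, and each moves at speed at most $C\ell$. For small $c_1$, every coordinate therefore meets at most one corner.

[Centering] If coordinate $j$ meets a corner, let $(x_j,-z_j)$ be the displacement of $(\theta_j,\zeta_j)$ from that moving corner. Otherwise the coordinate stays on one edge. In that case, take its displacement from a corner of that edge and subtract the value at $t=0$.

Up to a common sign, $(x_j,z_j)$ then has one of the forms
$$(u_+,u_-),\qquad(u,-\alpha u_+),\qquad(0,u),\qquad(u,0),\qquad(u,-\alpha u),\tag{C.1}$$
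with $u$ piecewise affine. It vanishes at some $t$, and it differs from $(\theta_j,-\zeta_j)$ by an affine function.

Consequently $f=Mx-z$ is affine. Also $\|x(t)\|_2^2\le3\int\|x'\|_2^2\le Cs^*\ell^2$, and the same bound holds for $z$. So $\|f(t)\|_2\le C\sqrt{s^*}\ell$ on $[-1,2]$.

Fix a smooth cutoff $\chi$ that is positive exactly on $(-1,2)$ and equals one on $[0,1]$. Put $\tilde x=\chi x$, $\tilde z=\chi z$, and $\tilde f=\chi f$. Because $f$ is affine, $\|\tilde f\|_{(r)}\le C\sqrt{s^*}\ell$. Norms and inner products of vector valued functions are summed over coordinates.

[Upper Bound on the Cosine] Each pair $(\tilde x_j,\tilde z_j)$ still has a form in (C.1), now with $u\in\mathcal C$. We claim that
$$\langle\tilde x_j,\tilde z_j\rangle_{(r)}\le\sin(\pi a)\|\tilde x_j\|_{(r)}\|\tilde z_j\|_{(r)}.$$
For the first form this is Theorem 3.5. For the second, the inner product is $\alpha\langle u_--u_+,u_+\rangle_{(r)}$. Subtracting $u_+$ from $u_-$ can only increase its angle with $u_+$, so Theorem 3.5 applies again. For the other forms, the inner product is nonpositive.

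Sum over $j$ and use $M\tilde x=\tilde z+\tilde f$. This gives
$$\langle\tilde x,M\tilde x\rangle_{(r)}\le\|\tilde x\|_{(r)}\big\{\sin(\pi a)\|M\tilde x\|_{(r)}+2\|\tilde f\|_{(r)}\big\}.$$

[Lower Bound on the Cosine] Since $(M-m_-I)(m_+I-M)\succeq0$,
$$\langle\tilde x,M\tilde x\rangle_{(r)}\ge\frac{\|M\tilde x\|_{(r)}^2+m_-m_+\|\tilde x\|_{(r)}^2}{m_-+m_+}\ge\frac{2\sqrt{\bar\kappa}}{1+\bar\kappa}\|\tilde x\|_{(r)}\|M\tilde x\|_{(r)}.$$

All these norms are finite because $r<3/2$. The strict inequality (5.3) now yields $\|M\tilde x\|_{(r)}\le C\|\tilde f\|_{(r)}$. Hence $\|\tilde x\|_{(r)}+\|\tilde z\|_{(r)}\le C\sqrt{s^*}\ell$.

By Plancherel's theorem, $[u']_{\mathbb R}$ is a constant multiple of $\|u\|_{(r)}$. On $[0,1]$, $\Theta'$ differs from $(\tilde x',-\tilde z')$ by a constant vector. This proves the lemma. $\square$
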